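# The worst-case cost of nulling: Gaussian designs have optimal sparse eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** A null-beamformer estimates the variance component of one covariate while blocking a set of others. We ask how far its output can be inflated by blocking $k$ out of $p$ covariates with $n$ measurements, and whether a well-chosen design can prevent this. The inflation is governed by the sparse eigenvalues of the design. We prove that the smallest sparse condition number of order $k$ among all real $n\times p$ matrices is $(p/n)^{(2+o(1))k/n}$. This holds when $k=o(n)$ and $(p/n)^{2k/n}$ is at most $k$ but exceeds every power of $\log(p/n)$. In this range Gaussian designs attain the optimal exponent, which is twice the exponent given by volume arguments. The proof also shows that every incoherent tight frame approximates every vector by $k$ columns at the best rate available to any dictionary.

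**MSC2020 subject classifications:** Primary 62J05, 15A12; secondary 42C15, 94A12.
**Keywords and phrases:** Null-beamforming, sparse Riesz condition, restricted condition number, sparse approximation, stochastic localization.

## 1. Introduction

Forward selection procedures adjust each candidate covariate for those already chosen. The adjustment removes interference but amplifies noise. Consider the multivariate random-effects model

$$\mathbf y_j=X\boldsymbol\beta_j+\boldsymbol\varepsilon_j,\qquad \mathrm C=\operatorname{cov}(\mathbf y_j\mid X)=X\Sigma X^T+\sigma^2I_n,\qquad 1\le j\le J,$$

where $X=(x_1,\dots,x_p)$ is an $n\times p$ design and $\Sigma=(\sigma_{ab})$ vanishes outside a set $\nu_0$ of active covariates. Zhang and Oftadeh [23] select covariates in this model by minimum-variance filters that block, or null, the earlier selections. Their theory is uniform over nulled sets of size up to $rn$. The uniformity rests on their Condition (C2), which in this model requires the eigenvalues of $x_\nu^Tx_\nu/n$ to lie between constant multiples of $n^{-\alpha_0}$ and $n^{\alpha_0}$ whenever $|\nu|\le rn$.

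This is a sparse Riesz condition [22] with two unusual features: its order is linear in $n$, and its constants grow polynomially. It leads to the question studied here. *How much noise amplification by nulling is unavoidable, even for the best design, and hence how many covariates can such a condition accommodate?*

Let $\phi_-(k)$ and $\phi_+(k)$ be the smallest and largest eigenvalues of $x_\nu^Tx_\nu/n$ over $|\nu|\le k$, and put

$$\kappa_k=\frac{\phi_+(k)}{\phi_-(k)},\qquad \rho=\frac pn,\qquad r=\frac kn,\qquad \ell=-\log(1-r),\qquad \tau=r\log\rho .$$

The number $\kappa_k$ also governs the computational limits of sparse least squares [15]. For Gaussian designs, union bounds of the kind developed in [4, 3, 2] give $\log\kappa_k\le(2+o(1))\tau$ when $r\to0$ and $\tau/\log\log\rho\to\infty$. Explicit designs are studied in [10, 13]. To our knowledge, the best lower bounds for arbitrary designs in this range come from volume arguments such as those in [7, 11], which give $\log\kappa_k\ge(1+o(1))\tau$.

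These results leave two matters open. First, the exponents differ by a factor of two. This is the real analogue of the gap between the Gilbert–Varshamov and sphere-packing bounds. Over the binary field, BCH codes attain the packing bound when $\log k=o(\log p)$ [17], so one might expect structured designs to beat Gaussian ones.

Secondly, little is known about how well $k$ columns of a *given* design fit an arbitrary vector. Counting bounds and dictionaries that nearly attain them are available [1, 19], as are precise results for random designs [9, 21]. For a deterministic tight frame, however, the usual analysis of matching pursuit [18] only guarantees a squared residual of $(1-1/n)^k$, whatever the value of $p$.

We make three contributions. First, we show that a tight frame with a moderate upper sparse eigenvalue fits every vector with squared relative error at most about $\rho^{-2\ell}$. Secondly, we deduce that $\log\kappa_k\ge(2-o(1))\tau$ for *every* design in the range stated in the abstract, which closes the factor of two. Finally, we apply this to Condition (C2). For superpolynomial $p$ with $\log p=n^{o(1)}$ and $0<\alpha_0<1/2$, the largest order at which its eigenvalue bounds can hold is $(1+o(1))\alpha_0n\log n/(2\log p)$.

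Section 2 defines the inflation and outlines the construction. Section 3 states the results, Section 4 compares the exponents, and Section 5 concludes. Appendix A derives the classical bounds and Appendix B contains the new proofs. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_\omega^\perp$ for the projection onto the orthogonal complement of the columns indexed by $\omega$. We write $\phi_\pm(k;Z)$ when the matrix is not $X$.

## 2. Methodology

### 2.1. Nulled power and its inflation

Following [23], the power of covariate $a$ after nulling a set $\omega\not\ni a$ is

$$\gamma_{a|\omega}=\min\{w^T\mathrm Cw:\ w^Tx_a=1,\ w^Tx_\omega=0\}.$$

Its signal-to-noise ratio is $\gamma_{a|\omega}/(\sigma^2\|w\|^2)$, evaluated at the minimizer. The shortest feasible filter has length $1/\|P_\omega^\perp x_a\|$, so $\gamma_{a|\omega}\ge\sigma^2/\|P_\omega^\perp x_a\|^2$. If $\omega\supseteq\nu_0\setminus\{a\}$, then

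$$\gamma_{a|\omega}=\sigma_{aa}+\frac{\sigma^2}{\|P_\omega^\perp x_a\|^2},\qquad \mathrm{SNR}_{a|\omega}=1+\frac{\sigma_{aa}}{\sigma^2}\|P_\omega^\perp x_a\|^2 .$$

A small residual $P_\omega^\perp x_a$ therefore gives an inactive covariate a large power, and it gives an active covariate an SNR close to that of noise.

Unless stated otherwise we scale the design so that $\|X\|_F^2=np$, which implies $\phi_-(k)\le1\le\phi_+(k)$. The *inflation* of covariate $a$ is

$$V_k(a)=\max_{a\notin\omega,\ |\omega|<k}\frac{n}{\|P_\omega^\perp x_a\|^2}.$$

Since $P_\omega^\perp x_a=Xv$ for a $k$-sparse vector $v$ with $v_a=1$, we have

$$V_k(a)\le1/\phi_-(k)\le\kappa_k. \tag{2.1}$$

### 2.2. Constructing a harmful nulled set

A volume argument finds two $k/2$-sparse vectors with nearby images and subtracts them. The subtraction costs the factor of two. We instead approximate one column directly by the others, in three steps. Here $m$ is the number of dimensions not yet nulled.

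*Initialization.* Whiten the design and normalize its columns. Write the target as an average of these unit vectors with bounded weights, after removing the contribution of large weights by sampling.

*Tilting.* Draw columns one at a time, giving the $j$th draw a coefficient of order $\lambda^j$. Each draw differs from its conditional mean by a random vector $\xi$. Multiply the probability of a column $u$ in every later draw by a factor close to $1-\theta\langle u,\xi\rangle$. This moves the later means so that they cancel $\xi$.

*Nulling.* After a cycle of draws, project out the chosen columns and start again with the residual.

The rate can be anticipated as follows. The accumulated tilts have variance about $Q=m(\lambda^{-2}-1)$, so each tilted distribution occupies a fraction of about $e^{-Q/2}$ of the columns. It can remain isotropic as long as it occupies many more than $n$ of them. This permits $Q\approx2\log\rho$, and each draw then multiplies the squared residual by about $\rho^{-2/m}$. Appendix B makes this precise.

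Several ingredients come from elsewhere. The tilts are a discrete form of Eldan's stochastic localization [8], and we control their second moments in Frobenius norm as in [14]. Geometrically decreasing coefficients were used for Gaussian dictionaries in [21]. The initialization combines the iterated truncation of [16] with Maurey's sampling lemma [20].

## 3. Theory

The first theorem concerns the approximation of an arbitrary vector. It requires no normalization of $X$.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is a constant $A$ with the following property. Let $X$ have rank $n$, and let $Z=(XX^T/p)^{-1/2}X$. Let $k<n$, $K\ge1$ and $\rho_*=\rho/K$. Suppose that $\rho_*\ge A$, that $r\ge(\log\rho_*)^{-2}$, and that*

$$\phi_+(s;Z)\le K\quad\text{for some integer } s\ge K(\log\rho_*)^A/(1-r). \tag{3.1}$$

*Then for every $y\in\mathbb R^n$ there is a set $\omega$ with $|\omega|\le k$ such that*

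$$\|P_\omega^\perp y\|^2\le(\log\rho_*)^A\,\rho_*^{-2(1-\eta)\ell}\;\frac{\|X\|_F^2}{n}\,y^T(XX^T)^{-1}y .$$

For a tight frame, meaning that $XX^T$ is a multiple of the identity, the last two factors multiply to $\|y\|^2$. The division of $\rho$ by $K$ reflects the fact that repeating every column $K$ times does not improve any fit.

A design with a good condition number satisfies (3.1) after a small perturbation. This gives a result with no tightness or incoherence assumption.

**Theorem 3.2.** *For every $\eta\in(0,1)$ there is a constant $A$ with the following property. Let $\rho\ge A$ and $n/\log\rho\le k\le(1-\eta)n$. Let $X$ be any design such that*

$$\kappa_k\le\min\{\rho^{1-\eta},\ k/(\log\rho)^A\}.$$

*Then all but at most $p/\log\rho$ of the covariates satisfy*

$$V_k(a)\ge(\log\rho)^{-A}\,(\rho/\kappa_k)^{2(1-\eta)\ell}. \tag{3.2}$$

*In particular, the right-hand side is a lower bound for $1/\phi_-(k)$.*

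Let $\kappa_k^*$ be the infimum of $\kappa_k$ over all real $n\times p$ matrices.

**Corollary 3.1.** *Let $n\to\infty$ and $\rho\to\infty$.*

*(i) If $r\to0$, $\tau/\log\log\rho\to\infty$ and $\tau\le\frac12\log k$, then*

$$\log\kappa_k^*=(2+o(1))\,\frac kn\log\frac pn .$$

*A matrix with independent standard normal entries attains this value with probability tending to one.*

*(ii) If $r$ tends to a limit in $(0,1)$ and $\rho\le k$, then*

$$\frac{2\ell}{1+2\ell}-o(1)\le\frac{\log\kappa_k^*}{\log\rho}\le\frac{2r}{1-r}+o(1).$$

We now return to Condition (C2). Call a design *$(\alpha,k)$-admissible* if its columns have squared length $n$ and $n^{-\alpha}\le\phi_-(k)\le\phi_+(k)\le n^{\alpha}$.

**Corollary 3.2.** *Fix $0<\alpha<1/2$ and let $n\to\infty$.*

*(i) Suppose that $\log p/\log n\to\infty$ and $\log\log p/\log n\to0$. The largest $k$ for which an $(\alpha,k)$-admissible design exists is*

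$$(1+o(1))\,\frac{\alpha\,n\log n}{2\log p}.$$

*(ii) Fix $r\in(0,1)$, and let $p^*$ be the largest $p$ for which an $(\alpha,\lfloor rn\rfloor)$-admissible design exists. Then*

$$1+\frac{\alpha}{2r}-\frac\alpha2-o(1)\le\frac{\log p^*}{\log n}\le1+\frac{\alpha}{2r}+2\alpha+o(1).$$

**Remark 3.1.** The expansions of the nulled power in [23, Theorem B.2] require $\alpha_0\le1/6$, which is within the range above. In [23, Remark 3.1], Condition (C2) is derived for $\log p$ of order $n^{\alpha_0}$ from a concentration hypothesis. That hypothesis cannot be met in such dimensions, since the volume bound of Proposition A.1 already forces $p$ to be polynomial in $n$. This limits the scope of the theorems of [23] without contradicting them. Corollary 3.2(i) gives the order that must replace $rn$.

For incoherent tight frames, the restriction $\tau\le\frac12\log k$ and the exceptional covariates both disappear.

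**Corollary 3.3.** *Suppose that $\|x_a\|^2=n$ for all $a$, that $XX^T=pI_n$, and that $|x_a^Tx_b|\le\mu n$ for $a\ne b$. Let $\rho\to\infty$ and $r\to0$, and let both $\log(1/\mu)$ and $\tau$ be of larger order than $\log\log\rho$. Then*

$$\max_{\|y\|=1}\ \min_{|\omega|\le k}\|P_\omega^\perp y\|^2=\rho^{-(2+o(1))k/n},\qquad \min_aV_k(a)\ge\rho^{(2-o(1))k/n}.$$

*No $n\times p$ dictionary has a better exponent in the first formula.*

This applies, for example, to equiangular tight frames and to unions of mutually unbiased bases with $p/n\to\infty$.

## 4. Numerical comparison

The table evaluates the bounds on $\log\kappa_k^*/\log\rho$ in the setting of Corollary 3.1(ii). Its entries come from the formulas, not from simulation.

| $r$ | Volume lower bound $r$ | New lower bound $2\ell/(1+2\ell)$ | Gaussian upper bound $2r/(1-r)$ |
|---|---|---|---|
| 0.01 | 0.0100 | 0.0197 | 0.0202 |
| 0.05 | 0.0500 | 0.0930 | 0.1053 |
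| 0.10 | 0.1000 | 0.1740 | 0.2222 |
| 0.25 | 0.2500 | 0.3652 | 0.6667 |

## 5. Conclusion

In a design with a moderate sparse condition number, almost every covariate can have its noise power inflated by about $(p/n)^{2k/n}$ by nulling $k=o(n)$ others. Gaussian designs allow no larger exponent. Hence no deterministic construction improves on them to first order in the range of Corollary 3.1(i). These statements concern the worst nulled set, and a particular selection procedure need not encounter that set.

Three cases remain open. For fixed $r$, our upper and lower exponents differ at order $r^2$. When $(p/n)^{2k/n}$ exceeds $k$, the upper sparse eigenvalue carries too little information for our argument, and we obtain the sharp exponent only under a further hypothesis such as (3.1). Finally, the factors $(\log\rho)^A$ make the bounds uninformative for bounded condition numbers.

## Appendix A: The classical bounds

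The arguments in this appendix are standard. We include them to fix the constants in the exponents.

**Proposition A.1.** *If $h\ge1$ and $M=\lfloor p/h\rfloor\ge2$, then $\phi_-(2h)\le64\log(2M)\,(e/M)^{2h/n}$.*

*Proof.* Put $\phi=\phi_-(2h)$ and $c=1/\log(2M)$. Form $h$ disjoint groups of $M$ columns, and consider the $(2M)^h$ vectors $v$ having one entry $\pm1$ in each group and zeros elsewhere. The average of $\|Xv\|^2$ is at most $np/M\le2nh$, so at least half of them satisfy $\|Xv\|^2\le4nh$.

At most $2^h(2M)^{ch}=(2e)^h$ of the vectors differ from a given one in at most $ch$ groups. We can therefore keep at least $\frac12(M/e)^h$ vectors whose images have norm at most $\sqrt{4nh}$ and are $\sqrt{2chn\phi}$ apart. Comparing volumes gives $\frac12(M/e)^h\le\{16/(c\phi)\}^{n/2}$. □

We use two facts about the extreme singular values of an $N\times d$ standard Gaussian matrix with $N\ge d$. For $t>0$, by [6, Theorem II.13],

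$$P(s_{\max}>\sqrt N+\sqrt d+t)\le e^{-t^2/2},\qquad P(s_{\min}<\sqrt N-\sqrt d-t)\le e^{-t^2/2}. \tag{A.1}$$

For $d\ge2$, by [5] in the form given in [12, Proposition A.3],

$$P(s_{\min}\le t\sqrt N)\le\{eNt/(N-d+1)\}^{N-d+1}. \tag{A.2}$$

**Proposition A.2.** *Let $G$ be an $n\times p$ standard Gaussian matrix, with $\rho\ge64$ and $2\le k<n$. The inequalities*

$$\phi_+(n;G)\le16\log\rho,\qquad \phi_-(k;G)\ge\Big(\frac{1-r}{2e}\Big)^2\Big(\frac{e\rho}r\Big)^{-2r/(1-r)}$$

*fail with probabilities at most $(e\rho)^{-n}$ and $2^{k-n}$, respectively.*

*Proof.* For the first, apply (A.1) with $t^2=4n\log(e\rho)$ to each of the at most $(e\rho)^n$ sets of $n$ columns. For the second, apply (A.2), with $t^2$ equal to the stated bound, to each of the at most $(e\rho/r)^k$ sets of $k$ columns. □

If $\log p=o(n)$, all columns of $G$ have squared length $(1+o(1))n$ with probability tending to one. Standardizing them then changes these bounds by factors $1+o(1)$.

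**Proposition A.3.** *For every design and $k<n\le p$, some unit vector $y$ satisfies*

$$\min_{|\omega|\le k}\|P_\omega^\perp y\|^2\ge\frac{1-r}{2e}\Big\{4\binom pk\Big\}^{-2/(n-k)}.$$

*Proof.* Let $g$ be a standard Gaussian vector, $d=n-k$ and $t=e^{-1}\{4\binom pk\}^{-2/d}$. Since $P(\chi_d^2\le td)\le(et)^{d/2}$, all the residuals $\|P_\omega^\perp g\|^2$ exceed $td$ with probability at least $3/4$. Also $\|g\|^2\le2n$ with probability at least $1/2$. Take $y=g/\|g\|$ on the intersection. □

## Appendix B: Technical lemmas and proofs

Fix $\delta\in(0,1/100]$. Throughout this appendix $q$ is sufficiently large in terms of $\delta$, the letter $C$ denotes absolute constants, and

$$\epsilon=q^{-3/\delta},\qquad Q=2(1-3\delta)q,\qquad L=\lceil\delta^{-1}\log q\rceil .$$

We use Maurey's lemma [20] in the following form. If $y=\sum c_av_a$ and $\sum|c_a|\|v_a\|\le M$, then for each $N\ge1$ some linear combination of at most $N$ of the $v_a$ is within $M/\sqrt N$ of $y$.

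### B.1. Approximation by a regular system

Let $\pi$ be a probability measure on finitely many unit vectors, called atoms, in an $m$-dimensional Euclidean space. Atoms carry labels and may coincide as vectors. They come in pairs $\pm u$ of equal mass. Call $\pi$ *regular* if $\int uu^Td\pi=I/m$ and there is a set $\mathcal U$ of atoms such that

$$\pi(\mathcal U^c)\le\epsilon,\qquad \pi\{u\in\mathcal U:|\langle u,v\rangle|>\epsilon\}\le e^{-q}/m\quad\text{for every unit }v. \tag{B.1}$$

For a regular measure, the matrix $\int_{\mathcal U}uu^Td\pi$ has trace at least $1-\epsilon$. Its squared Frobenius norm is therefore at least $(1-\epsilon)^2/m$, and by (B.1) it is at most $\epsilon^2+e^{-q}/m$. Hence

$$m\ge\epsilon^{-2}/2. \tag{B.2}$$

In the next three lemmas $\pi$ is regular. The first shows that its mean can follow a martingale while its second moment stays almost isotropic. We write $E_i$ for conditional expectation given $\mathcal F_i$, where $\mathcal F_0$ is trivial.

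**Lemma B.1.** *Let $g$ be an odd function on the atoms with $|g|\le1$. Let $\xi_1,\dots,\xi_N$ be martingale differences with $\|\xi_i\|\le2$ and $E_{i-1}\xi_i\xi_i^T\preceq I/m$. Let $\theta_i$ be constants with $|\theta_i|\le2q$ and $\sum\theta_i^2\le Qm$. Then there is an $\mathcal F_N$-measurable function $f\ge0$ with positive integral such that*

$$E\Big\|\int uu^Tf\,d\pi-\frac Im\Big\|_F^2\le\frac{Cq\epsilon}m, \tag{B.3}$$

$$E\Big\|\int uf\,d\pi-\int ug\,d\pi-\frac1m\sum_i\theta_i\xi_i\Big\|^2\le\frac{Cq^2\epsilon}m. \tag{B.4}$$

*Proof. Step 1: construction.* Let $\psi(t)=t\,1\{|t|\le2\epsilon\}$ and

$$\zeta_i(u)=\psi(\langle u,\xi_i\rangle)-E_{i-1}\psi(\langle u,\xi_i\rangle).$$

Then $E_{i-1}\zeta_i(u)^2\le1/m$ and $|\theta_i\zeta_i|\le8q\epsilon\le\delta$. Define

$$f_0=1+g,\qquad \mathcal U_i=\{u\in\mathcal U:f_i(u)\le\epsilon e^q\},\qquad f_i=f_{i-1}\big(1+\theta_i\zeta_i1_{\mathcal U_{i-1}}\big),$$

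and take $f=f_N$. Each $f_i(u)$ is a nonnegative martingale. The integral of $f$ is positive because $f\ge(1-\delta)^Nf_0$. Put $\pi_i=f_i1_{\mathcal U_i}\pi$. By (B.1),

$$\pi_i\{|\langle u,v\rangle|>\epsilon\}\le\epsilon/m\quad\text{for every unit }v. \tag{B.5}$$

*Step 2: the mass outside $\mathcal U_i$.* For $|x|\le\delta$, Taylor's theorem gives

$$(1+x)^{1+\delta}\le1+(1+\delta)x+\frac{\delta(1+\delta)}{2(1-\delta)}x^2 .$$

Since $(1+\delta)(1-3\delta)\le(1-\delta)^2$, it follows that $Ef_i(u)^{1+\delta}\le4e^{\delta(1-\delta)q}$. Therefore

$$E\big[f_i(u)1\{f_i(u)>\epsilon e^q\}\big]\le4\epsilon^{-\delta}e^{-\delta^2q}\le\epsilon .$$

Outside $\mathcal U$ we have $f_i=f_0\le2$. Thus

$$E\int_{\mathcal U_i^c}f_i\,d\pi\le3\epsilon. \tag{B.6}$$

*Step 3: increments.* For $d=1,2$, using $E_{i-1}\xi_i=0$, we have

$$\int u^{\otimes d}(f_i-f_{i-1})\,d\pi=\theta_i\Big\{\int u^{\otimes d}\langle u,\xi_i\rangle\,d\pi_{i-1}-R_i^{(d)}\Big\}. \tag{B.7}$$

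Here $R_i^{(d)}$ is the integral of $u^{\otimes d}\langle u,\xi_i\rangle$ against $\pi_{i-1}$ over $\{|\langle u,\xi_i\rangle|>2\epsilon\}$, minus its conditional mean. By (B.5) and $\|\xi_i\|\le2$, that integral has norm at most $2\epsilon/m$. So $E_{i-1}\|R_i^{(d)}\|^2\le4\epsilon^2/m^2$, with the Frobenius norm when $d=2$.

*Step 4: the second moment.* Let $H_i=\int uu^Tf_i\,d\pi$ and $h_i=mE\|H_i-I/m\|_F^2$. Since $g$ is odd, the martingale $H_i$ starts at $I/m$. Thus $E\operatorname{tr}H_i=1$ and $E\|H_i\|_F^2=(1+h_i)/m$.

The linear map $\xi\mapsto\int uu^T\langle u,\xi\rangle\,d\pi_{i-1}$ has squared Hilbert–Schmidt norm

$$\iint\langle u,u'\rangle^3\,d\pi_{i-1}\,d\pi_{i-1}\le\epsilon\|H_{i-1}\|_F^2+\frac\epsilon m\operatorname{tr}H_{i-1}.$$

To see the inequality, split the integral at $|\langle u,u'\rangle|=\epsilon$ and use (B.5). Now (B.7), the covariance bound on $\xi_i$ and the orthogonality of martingale increments give

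$$h_i-h_{i-1}\le\frac{2\epsilon\theta_i^2}{m}(3+h_{i-1}).$$

Hence $h_i\le3(e^{4q\epsilon}-1)\le Cq\epsilon$, which proves (B.3).

*Step 5: the mean.* Let $H_i^\circ=\int uu^Td\pi_i$ and $F_i=H_i-H_i^\circ$. As $0\preceq F_i\preceq H_i$,

$$\|F_i\|_F^2\le\operatorname{tr}(F_iH_i)\le\frac{\operatorname{tr}F_i}m+\frac12\|F_i\|_F^2+\frac12\|H_i-I/m\|_F^2 .$$

Together with (B.6) and Step 4, this gives $E\|H_i^\circ-I/m\|_F^2\le Cq\epsilon/m$. By (B.7), the vector in (B.4) equals

$$\sum_i\theta_i\big\{(H_{i-1}^\circ-I/m)\xi_i-R_i^{(1)}\big\}.$$

The summands are martingale differences with second moments at most $C\theta_i^2q\epsilon/m^2$. Summing proves (B.4). □

In the next lemma the martingale is generated by the sampled atoms themselves.

**Lemma B.2.** *Let $g$ be odd with $|g|\le1$, and put $z=\int ug\,d\pi$ and $\lambda=(1+Q/m)^{-1/2}$. For each $N\ge1$, some linear combination of at most $N$ atoms is within $Cq\,m^{-1/2}(\lambda^N+\sqrt\epsilon)$ of $z$.*

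*Proof.* We construct random atoms $u_j$ and martingale differences $\xi_j$ recursively, with $\mathcal F_j=\sigma(u_1,\dots,u_j)$. Put $y_0=(m/Q)z$ and

$$y_j=\lambda y_{j-1}-\xi_j,\qquad b_j=\frac Qm\lambda y_{j-1}=\lambda^jz-\frac Qm\sum_{i<j}\lambda^{j-i}\xi_i .$$

At step $j$, apply Lemma B.1 to $\lambda^jg$ and $\xi_1,\dots,\xi_{j-1}$, with $\theta_i=-Q\lambda^{j-i}$. This is allowed because

$$\sum_{i<j}\theta_i^2\le Q^2\lambda^2/(1-\lambda^2)=Qm .$$

For the resulting function $f$, put

$$H=\int uu^Tf\,d\pi,\qquad t_j=\operatorname{tr}H,\qquad \bar b_j=\int uf\,d\pi,\qquad \Delta_j=m\|H-I/m\|_F^2 .$$

Then $E\Delta_j\le Cq\epsilon$ and $E\|\bar b_j-b_j\|^2\le Cq^2\epsilon/m$.

Draw $u_j$ from $f\pi/t_j$. Its conditional second moment is $H/t_j$, whose eigenvalues $d_1,\dots,d_m$ sum to one. Let $D$ have the same eigenvectors and the eigenvalues $\min\{1,(md_c)^{-1/2}\}$. Define

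$$\xi_j=D(u_j-\bar b_j/t_j),\qquad e_j=(t_jI-D)(u_j-\bar b_j/t_j).$$

Both are martingale differences. Moreover $\|\xi_j\|\le2$ and $E_{j-1}\xi_j\xi_j^T\preceq D(H/t_j)D\preceq I/m$, so the recursion can continue. By construction, $t_ju_j=\bar b_j+\xi_j+e_j$.

To bound $e_j$, note that $|t_j-1|\le\sqrt{\Delta_j}$ and $\sum_c(\sqrt{t_jd_c}-m^{-1/2})^2\le\Delta_j$. The triangle inequality gives

$$\begin{aligned}(E_{j-1}\|e_j\|^2)^{1/2}&\le\Big[\sum_c\big\{(t_j-1)\sqrt{d_c}+(\sqrt{d_c}-m^{-1/2})_+\big\}^2\Big]^{1/2}\\&\le|t_j-1|+|\sqrt{t_j}-1|+\sqrt{\Delta_j}\le3\sqrt{\Delta_j}.\end{aligned}$$

The choice of $\lambda$ gives $\lambda^j(b_j+\xi_j)=\lambda^{j-1}y_{j-1}-\lambda^jy_j$. Summing over $j$,

$$y_0-\sum_{j=1}^N\lambda^jt_ju_j=\lambda^Ny_N-\sum_{j=1}^N\lambda^j(\bar b_j-b_j)-\sum_{j=1}^N\lambda^je_j. \tag{B.8}$$

By Cauchy–Schwarz, $\|z\|\le m^{-1/2}$. Also $E\|\xi_j\|^2\le1$, and (B.2) gives $\sum_{j\ge0}\lambda^j\le Cm/q$. Hence $E\|y_N\|^2\le Cm/q$. The first sum on the right of (B.8) has $L^2$ norm at most $C\sqrt{\epsilon m}$ by the triangle inequality. The second has the same bound by orthogonality.

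Multiply (B.8) by $Q/m$ and choose a realization whose norm is at most its root mean square. □

**Lemma B.3.** *Every vector $z$ is within $e^{-(1-\delta)L}\|z\|$ of a linear combination of at most $(1+9\delta)Lm/q$ atoms.*

*Proof.* We may assume $\|z\|=1$. With $g(u)=\sqrt m\langle z,u\rangle$ we have $z=\sqrt m\int ug\,d\pi$ and $\int g^2d\pi=1$. Put $B=e\sqrt{q/\delta}$.

The part of this representation on which $|g|>B$ has total absolute coefficient at most $\sqrt m/B$. By Maurey's lemma, $N_0=\lceil\delta m/q\rceil$ atoms approximate that part within $e^{-1}$. Apply the same step to the approximation error, rescaled to unit length, and continue for $L$ steps in all. We obtain

$$z=\sqrt m\int ug^*d\pi+z_1+z_2,$$

where $g^*$ is odd, $|g^*|\le B\sum_{i\ge0}e^{-i}\le2B$, the vector $z_1$ uses at most $LN_0$ atoms, and $\|z_2\|\le e^{-L}$.

Apply Lemma B.2 to $g^*/(2B)$ with $N=\lceil(1+7\delta)Lm/q\rceil$. It approximates the first term within

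$$2BCq(\lambda^N+\sqrt\epsilon)\le q^2(\lambda^N+\sqrt\epsilon).$$

By (B.2), $\log(1/\lambda)\ge(1-4\delta)q/m$, so $\lambda^N\le e^{-(1+2\delta)L}\le q^{-2}e^{-L}$. Also $\sqrt\epsilon\le q^{-2}e^{-L}$. The total error is therefore at most $3e^{-L}\le e^{-(1-\delta)L}$. The number of atoms is at most $N+LN_0\le(1+9\delta)Lm/q$, again by (B.2). □

### B.2. Proofs of the main results

*Proof of Theorem 3.1.* Take $\delta=\min\{\eta/14,1/100\}$, $q=(1-\delta)\log\rho_*$, and $A\ge9/\delta$ sufficiently large. The columns $z_a$ of $Z$ satisfy $\sum z_az_a^T=pI_n$.

*Step 1: every large projection is regular.* Let $\mathcal E$ be a subspace of dimension $m\ge n-k$, and let $v_a$ be the projection of $z_a$ onto it. For $v_a\neq0$, give each of the atoms $\pm v_a/\|v_a\|$ the mass $\|v_a\|^2/(2pm)$. This defines a probability measure $\pi$ with second moment $I/m$ on $\mathcal E$. Let $\mathcal U$ consist of the atoms with $\|v_a\|^2\ge\epsilon m$. Then $\pi(\mathcal U^c)\le\epsilon$.

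Fix a unit vector $v\in\mathcal E$. Let $S$ be the set of indices whose atoms lie in $\mathcal U$ and satisfy $|\langle u,v\rangle|>\epsilon$. For $a\in S$,

$$\langle z_a,v\rangle^2>\epsilon^2\|v_a\|^2\ge\epsilon^3m .$$

By (3.1), the sum of $\langle z_a,v\rangle^2$ over any $s$ or fewer indices is at most $nK\le s\epsilon^3m$. Hence $|S|<s$, and consequently $\sum_{a\in S}\|v_a\|^2\le\epsilon^{-2}nK$. These atoms have total mass at most $\epsilon^{-2}/(\rho_*m)\le e^{-q}/m$. So $\pi$ is regular.

*Step 2: nulling in cycles.* Reserve $k_0=\lfloor\delta r(n-k)\rfloor$ columns for Step 3. By Step 1 and (B.2), $n-k\ge\epsilon^{-2}/2$. The lower bound on $r$ then gives $k_0\ge\delta r(n-k)/2$.

Put $c=(1+9\delta)L/q$, and let $T$ be the largest integer with $(1-c)^Tn\ge n-k+k_0$. We have

$$\log\frac n{n-k+k_0}\ge\ell-\delta r\ge(1-\delta)\ell,\qquad -\log(1-c)\le(1+\delta)c .$$

It follows that

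$$(1-\delta)LT\ge(1-13\delta)\,\ell\log\rho_*-L. \tag{B.9}$$

Let $z=(XX^T/p)^{-1/2}y$. In each of $T$ cycles, let $\mathcal E$ be the orthogonal complement of the columns of $Z$ chosen so far. Apply Lemma B.3 to the projection of $z$ onto $\mathcal E$, and add the columns that it uses.

A cycle multiplies $\dim\mathcal E$ by at least $1-c$, so Step 1 applies throughout. It multiplies the residual norm by at most $e^{-(1-\delta)L}$. The final span has dimension at most $k-k_0$. By (B.9), there is thus a $(k-k_0)$-sparse vector $b$ such that $d=z-Zb$ satisfies

$$\|d\|^2\le e^{2L}\rho_*^{-2(1-13\delta)\ell}\|z\|^2 .$$

*Step 3: undoing the whitening.* Put $b'=Z^Td/p$. Then $y-Xb=Xb'$ and

$$\sum_a|b'_a|\|x_a\|\le\|b'\|\,\|X\|_F=\|d\|\,\|X\|_F/\sqrt p .$$

By Maurey's lemma, $k_0$ further columns leave a squared residual of at most $\|d\|^2\|X\|_F^2/(pk_0)$. Finally,

$$\|z\|^2=p\,y^T(XX^T)^{-1}y,\qquad e^{2L}\le e^2q^{2/\delta},\qquad \frac n{k_0}\le\frac{2(\log\rho_*)^2e^{\ell}}\delta,\qquad e^\ell\le\rho_*^{2\delta\ell}.$$

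Since $14\delta\le\eta$, these bounds give the theorem. □

*Proof of Theorem 3.2.* Write $\kappa=\kappa_k$ and $\phi_\pm=\phi_\pm(k)$. Let $A_1$ be the constant of Theorem 3.1 for $\eta/3$, and take $A\ge A_1+2$ sufficiently large.

*Step 1: perturbation.* Let $W$ be a $p\times(p-n)$ matrix with orthonormal columns and $XW=0$. If $G$ is an $n\times p$ standard Gaussian matrix, then $GW$ is standard Gaussian too. By (A.1) and Proposition A.2, we can fix $G$ such that $\phi_+(n;G)\le16\log\rho$ and $s_{\min}(GW)\ge\sqrt p/2$.

Put $X'=X+tG$, where $t^2=\phi_-/(64\log\rho)$. For every $k$-sparse $v$ we have $\|tGv\|\le\frac12\|Xv\|$, and so

$$\tfrac12\|Xv\|\le\|X'v\|\le\tfrac32\|Xv\|. \tag{B.10}$$

In particular $\|X'\|_F^2\le\frac94np$. Since $X'W=tGW$, we also have

$$X'X'^T\succeq\frac{p\,\phi_-}{256\log\rho}I_n. \tag{B.11}$$

*Step 2: deleting one covariate.* The leverages $x_a'^T(X'X'^T)^{-1}x_a'$ sum to $n$. All but at most $p/\log\rho$ of them are therefore at most $(\log\rho)/\rho\le1/2$. Fix such an $a$, and let $X''$ be $X'$ with column $a$ deleted. Then $X''X''^T\succeq\frac12X'X'^T$, so

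$$\frac{\|X''\|_F^2}n\,x_a'^T(X''X''^T)^{-1}x_a'\le\frac92n\log\rho. \tag{B.12}$$

By (B.10) and (B.11), the whitened version $Z$ of $X''$ satisfies $\phi_+(k;Z)\le K$ with $K=1152\,\kappa\log\rho$.

*Step 3: approximating the deleted column.* We apply Theorem 3.1 to $X''$ and $y=x_a'$, with $s=k$ and a budget of $k-1$ columns. Here $\rho_*=(p-1)/(nK)$. Since $\rho/\kappa\ge\rho^\eta$,

$$(1-\eta/3)\log(\rho/\kappa)\le\log\rho_*\le\log\rho .$$

Thus $\rho_*\ge A_1$ and $(k-1)/n\ge(\log\rho_*)^{-2}$. Condition (3.1) holds because $k\ge\kappa(\log\rho)^A$ and $1-r\ge\eta$. As $k$ is large, we also have

$$-\log\Big(1-\frac{k-1}n\Big)\ge\ell-\frac1{n-k}\ge(1-\eta/3)\ell .$$

Theorem 3.1, (B.12) and (B.10) now yield a $k$-sparse vector $v$ with $v_a=1$ and

$$\|Xv\|^2\le4\|X'v\|^2\le18\,n(\log\rho)^{A_1+1}(\rho/\kappa)^{-2(1-\eta)\ell}.$$

This proves (3.2). The last assertion follows from (2.1). □

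*Proof of Corollary 3.1.* Both upper bounds follow from Proposition A.2. For the lower bounds, fix a small $\eta$ and scale the matrix so that $\|X\|_F^2=np$. This does not change $\kappa_k$.

In (i), if $\kappa_k>k/(\log\rho)^A$, then $\log\kappa_k\ge2\tau-o(\tau)$. If $\kappa_k>\rho^\eta$, then $\log\kappa_k\ge2\tau$ eventually, because $r\to0$. Otherwise Theorem 3.2 and (2.1) give

$$\log\kappa_k\ge2(1-\eta)^2\tau-A\log\log\rho .$$

In (ii), either $\kappa_k>\rho^{1-\eta}$, or Theorem 3.2 applies because $\rho\le k$. In the latter case

$$\log\kappa_k\ge2(1-\eta)\ell(\log\rho-\log\kappa_k)-A\log\log\rho .$$

Letting $\eta\to0$ proves both parts. □

*Proof of Corollary 3.2.* An admissible design has $\kappa_k\le n^{2\alpha}$ and $\log\{1/\phi_-(k)\}\le\alpha\log n$. Admissibility is preserved when $k$ is decreased or columns are deleted.

For (i), let $k\sim c\,\alpha n\log n/(2\log p)$ with $c>0$ fixed. Then

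$$k=n^{1-o(1)},\qquad r\to0,\qquad 2\tau\sim c\,\alpha\log n,\qquad n^{2\alpha}=\rho^{o(1)}.$$

If $c<1$, Proposition A.2 shows that a standardized Gaussian design is admissible with probability tending to one. If $c>1$ and an admissible design exists, Theorem 3.2 applies to it because $2\alpha<1$. It gives $\alpha\ge(1-\eta)c\,\alpha-o(1)$, which is false for small $\eta$.

For (ii), let $p\sim n^{1+b}$ with $b>0$. If $b<\alpha(1-r)/(2r)$, Proposition A.2 supplies an admissible design. If $b>\alpha/(2r)+2\alpha$ and an admissible design exists, Theorem 3.2 gives $\alpha\ge2(1-\eta)\ell(b-2\alpha)-o(1)$. Since $\ell\ge r$, this is false for small $\eta$. □

*Proof of Corollary 3.3.* By Gershgorin's theorem, $\phi_+(s)\le2$ for $s=\lfloor1/\mu\rfloor$. Theorem 3.1 with $K=2$ and arbitrarily small $\eta$ gives the upper bound on the approximation error. Proposition A.3 gives the matching lower bound for every dictionary.

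After column $a$ is deleted, the remaining matrix $X''$ satisfies $X''X''^T\succeq(p-n)I_n$. Its whitened version therefore satisfies (3.1) with $K=4$, and $n^{-1}\|X''\|_F^2\,x_a^T(X''X''^T)^{-1}x_a\le2n$. Theorem 3.1 with $y=x_a$ and $k-1$ columns gives the bound on $V_k(a)$, uniformly in $a$. □
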